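# How Much Memory Does Robust MPC Need against Model Uncertainty with Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon robust constraint satisfaction for linear time-varying systems with measured state, polytopic constraints, and a model error bounded in the $\ell_\infty$-induced norm. A standard model predictive control (MPC) law reacts to the present state, whereas the model error may depend on the past. We ask by what factor the error bound must be reduced before a single controller with $M$ internal modes is safe wherever some history-dependent controller was. The factor is a worst case over plants, with the additive disturbance bound held fixed. If the error is one norm-bounded block with unlimited memory, the factor is $1$ and a static law suffices. If the memory of that block is limited to $L$ steps, the factor is exactly $L^L$ for every finite $M$. If the errors in $A$ and $B$ are bounded separately, the factor lies between $L^L$ and $(1+1/L)L^L$ for memory $L$, and equals $1+\Theta(1/M)$ for unlimited memory. The controllers use exact dynamic programming, and the plants that approach $L^L$ are large and badly scaled.

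## I. Introduction

MPC measures the state, solves a constrained optimal control problem from that state, and applies the first input. The predicted policy may use a long history, but the law acting on the plant is static. This is harmless as long as the state summarizes everything that the past implies about the future.

For additive disturbances and memoryless time-varying model errors, dynamic programming (DP) shows that a static law enforces the constraints whenever any causal controller does [2], [3]. Static nonlinear state feedback also matches dynamic feedback in $\ell_\infty$ disturbance rejection [4], [5]. For stabilizing a plant with unknown constant parameters, dynamic feedback can be necessary [6].

Model errors with memory are less well understood. They are replaced by a constant additive bound in [7], [8], and tracked by a scalar error-bounding system inside the controller in [9]. Chen, Wang, Morari, Preciado and Matni [1] describe them by two causal operators, acting on past states and past inputs, and optimize linear policies through System Level Synthesis (SLS). They list this class as outside the scope of DP, and their online problem restarts both operators at every sampling time. These works give sufficient conditions for safety. They do not determine what a safe controller has to remember.

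The closest result comes from games on graphs. Colcombet, Fijalkow and Horn [10] show that, on graphs of finite degree, the memory needed for a safety objective equals the largest number of pairwise incomparable histories. Their strategies act on a worst history that can still be survived, and we borrow this idea. For most of the models below, however, there are infinitely many incomparable histories. The question then becomes how much robustness a finite memory loses. We call this loss the *price of forgetting*.

**Table I.** Price of forgetting for controllers with $M$ modes (Problem 1).

| Model error | Memory $1\le L<\infty$ | Unlimited memory |
|---|---|---|
| One block | exactly $L^L$ | exactly $1$ |
| Separate blocks for $A$ and $B$ | between $L^L$ and $(1+1/L)L^L$ | $1+\Theta(1/M)$, at most $2$ |

The contributions, all for the setting stated in the abstract, are as follows.

1. For one block with memory $L$, we find the exact price $L^L$. A static law achieves it, and no finite number of modes improves it. This is the main result.
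2. For one block with unlimited memory, we show that a static piecewise affine law loses nothing.
3. For the two-block model of [1], we show that storing one real number suffices, that no fixed number of modes suffices for all plants, and that the loss with $M$ modes has order $1/M$.

Section II states the problem and Section III gives an exact DP recursion. Section IV contains the results, Section V discusses an example and their scope, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the $\ell_\infty$ norm or the norm it induces, and $|\cdot|_1$ is the $\ell_1$ norm. Vector inequalities and the maximum $\vee$ are taken entrywise. Polytopes are bounded.

## II. Problem Formulation

For $t=0,\dots,T-1$, consider

$$
x_{t+1}=\hat A_tx_t+\hat B_tu_t+\eta_t,\qquad 
\eta_t=w_t+\sum_{j=0}^{\min(t,L)}\big(\Delta_A^{t,j}x_{t-j}+\Delta_B^{t,j}u_{t-j}\big), \tag{1}
$$

where $x_t\in\mathbb R^n$, $\|w_t\|\le\sigma$ and $L\in\{1,2,\dots,\infty\}$. The unknown coefficients form block-lower-triangular operators $\mathbf\Delta_A,\mathbf\Delta_B$. At *level* $\kappa\ge1$, they are bounded in one of two ways, each with an associated signal $y(x,u)\in\mathbb R^p_+$.

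- **Two blocks ($p=2$).** Here $\|\mathbf\Delta_A\|\le\kappa\epsilon_A$ and $\|\mathbf\Delta_B\|\le\kappa\epsilon_B$, with $\epsilon_A,\epsilon_B\ge0$. We put $y=(\epsilon_A\|x\|,\epsilon_B\|u\|)$.
- **One block ($p=1$).** Either only one operator is present and $y$ is the corresponding entry above, or $\|[\mathbf\Delta_A\ \mathbf\Delta_B]\|\le\kappa\epsilon$ and $y=\epsilon\max(\|x\|,\|u\|)$.

The model of [1] has $p=2$ and $L=\infty$.

Write $y_t=y(x_t,u_t)$, with $y_t=0$ for $t<0$. The possible trajectories are exactly those satisfying

$$
\|\eta_t\|\le\sigma+\kappa\,\Big|\bigvee_{0\le j\le L}y_{t-j}\Big|_1\quad\text{for all }t. \tag{2}
$$

Indeed, the induced norm constrains each row of an operator separately. A row can produce any value up to its bound by placing its weight on the largest entry in its window.

A causal state feedback controller is *safe from $x_0$ at level $\kappa$* if every such trajectory has $x_t\in\mathcal X$ and $u_t\in\mathcal U$ for $t<T$, and $x_T\in\mathcal X_T$. These three sets are polytopes. Let $\mathcal D(\kappa)$ be the set of initial states from which some causal controller is safe at level $\kappa$.

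A controller has *$M$ modes* if

$$
(u_t,i_{t+1})=\pi_t(x_t,i_t),\qquad i_t\in\{1,\dots,M\},\qquad i_0=1 .
$$

The maps $\pi_t$ are arbitrary. The controller is *static* if $M=1$.

**Problem 1.** Find the infimum $\Gamma_p(L,M)$ of the numbers $\kappa\ge1$ with the following property: for every instance with $p$ blocks and memory $L$, some controller with $M$ modes is safe at level $1$ from all of $\mathcal D(\kappa)$.

**Remark 1.** As with an MPC law, one controller must serve all initial states. Instances may have any dimensions and horizon. The level scales only the model error and leaves $\sigma$ unchanged.

## III. Dynamic Programming with Memory

By (2), the past matters only through a nonnegative vector $h_t$, which we call the *history*. It satisfies $h_0=0$ and $h_{t+1}=f(h_t,y_t)$, and the right side of (2) is $\sigma+\kappa r(h_t,y_t)$.

- For $L=\infty$, take $h\in\mathcal H=\mathbb R^p_+$, with $f(h,y)=h\vee y$ and $r(h,y)=|h\vee y|_1$.
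- For $L<\infty$, take $h=(h^1,\dots,h^L)\in\mathcal H=(\mathbb R_+^p)^L$, with $f(h,y)=(y,h^1,\dots,h^{L-1})$ and $r(h,y)=|y\vee h^1\vee\dots\vee h^L|_1$.

Fix $\kappa$ and set $\mathcal S_T=\mathcal X_T\times\mathcal H$. Call $u\in\mathcal U$ *admissible for $(x,h)$ at time $t$* if, with $y=y(x,u)$,

$$
\big(\hat A_tx+\hat B_tu+\eta,\ f(h,y)\big)\in\mathcal S_{t+1}\quad\text{whenever }\|\eta\|\le\sigma+\kappa r(h,y). \tag{3}
$$

Let $\mathcal S_t$ consist of the pairs in $\mathcal X\times\mathcal H$ that have an admissible input. This is the recursion of [2] on an enlarged state.

**Proposition 1.** We have $\mathcal D(\kappa)=\{x:(x,0)\in\mathcal S_0\}$. Each $\mathcal S_t$ is a polyhedron, bounded if $t<T$, and is closed under decreasing $h$ within $\mathcal H$. The admissible triples $(x,h,u)$ also form a polyhedron.

*Proof.* See Appendix.

In particular, exact DP for the model of [1] needs only two additional scalar states.

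## IV. The Price of Forgetting

### A. Unlimited Memory

With one block, the history is a scalar. The controller can therefore assume the largest history that can be survived from the measured state.

**Theorem 1.** Let $p=1$, $L=\infty$ and $\kappa=1$, and define $\bar h_t(x)=\max\{h:(x,h)\in\mathcal S_t\}$. Every static law that chooses an input admissible for $(x,\bar h_t(x))$ is safe from all of $\mathcal D(1)$. The choice of least Euclidean norm is continuous and piecewise affine in $x$. Hence $\Gamma_1(\infty,M)=1$.

With two blocks, a large past state and a large past input are incomparable histories, and they can call for different actions.

**Theorem 2.** Let $p=2$ and $L=\infty$. There is a controller that stores only the real number $\max_{s<t}\epsilon_B\|u_s\|$ and is safe at level $1$ from all of $\mathcal D(1)$. For finitely many modes,

$$
1+\frac1{2M}\le\Gamma_2(\infty,M)\le2,\qquad\text{and}\qquad \Gamma_2(\infty,M)\le1+\frac4{M-2}\quad\text{if }M\ge3 .
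$$

The lower bound already holds for $n=1$, $T=4$ and $\sigma=0$.

*Proofs.* See Appendix.

### B. Memory of Finite Length

When $L<\infty$, a large excursion that is about to leave the window is incomparable with a small recent one. Convexity of $\mathcal S_t$ lets a static law prepare for all ages at once.

**Algorithm 1** (at time $t$ and state $x$).

1. For $j=1,\dots,L$, maximize $|h^j|_1$ subject to $(x,h)\in\mathcal S_t$ and $h^k=0$ for $k\ne j$. Denote the optimal value by $m_j$.
2. Let $\bar h$ be the average of the $L$ maximizers.
3. Apply any input admissible for $(x,\bar h)$.

Averaging can shrink the allowance for a past excursion by a factor $L$ at each of $L$ steps. The main result shows that this loss is unavoidable in the worst case.

**Theorem 3.** For all finite $L,M\ge1$,

$$
\Gamma_1(L,M)=L^L,\qquad L^L\le\Gamma_2(L,M)\le\Big(1+\frac1L\Big)L^L .
$$

More precisely:

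1. Compute $\mathcal S_t$ with $\kappa=L^L$ if $p=1$, or with $\kappa=L^L+L^{L-1}$ if $p=2$. Then Algorithm 1 is safe at level $1$ from all of $\mathcal D(\kappa)$.
2. For every $M$ and every $1\le\kappa<L^L$, there is an instance with time-invariant nominal dynamics, $\epsilon_B=0$ and $\mathcal X_T=\mathcal X$ with the following property. An affine function of the last $L$ states is safe at level $\kappa$ from all of $\mathcal X$, but no controller with $M$ modes is safe at level $1$ from all of $\mathcal X$.

*Proof.* See Appendix.

Theorems 1 and 3 are consistent because each compares controllers against the same uncertainty class. Limiting the memory of the error can only enlarge $\mathcal D(\kappa)$. Exploiting the enlargement may require knowing when past excursions occurred and how large they were.

**Remark 2.** For time-invariant data, the upper bounds also hold for $T=\infty$, with time-invariant controllers. Starting from $\mathcal X\times\mathcal H$, recursion (3) produces nested compact sets. At any point of their intersection $\mathcal S$, the sets of admissible inputs are nested, nonempty and compact, so $\mathcal S$ is a fixed point of the recursion. It is compact, convex and closed under decreasing $h$, which is all that the safety proofs use.

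## V. Example and Discussion

### A. A Scalar System

Let $x_{t+1}=2x_t+u_t+\eta_t$ and $\mathcal X=\mathcal U=[-1,1]$, with $\epsilon_A=1/4$, $\epsilon_B=\sigma=0$ and $L=T=\infty$. At level $1$, with $r=\max(h,|x|/4)$,

$$
\mathcal S=\{(x,h):\ |x|+r\le1,\ r\le\tfrac12\}.
$$

To check invariance, apply $u=-\mathrm{sat}(2x)$, with saturation at $\pm1$. It gives $|x^+|\le\max(|x|,r)$ and leaves $r$ unchanged. Conversely, if $|x|+r-1>0$, the error can increase $|x|$ by at least this amount at every step. If $r>1/2$, it can force $|x^+|\ge r$, which leads to the previous case.

Thus $\mathcal D(1)=[-0.8,0.8]$ and $\bar h(x)=\min(1/2,1-|x|)$. The law of Theorem 1 is $u=-\mathrm{sat}(2x)$.

### B. Comparison and Scope

**Restarting the uncertainty:** In this example, consider MPC with horizon one, cost $u^2$ and terminal set $[-0.8,0.8]$, with the history reset to zero at each step. From $x_0=0.8$ it applies $u_0=-1$, and $\eta_0=-0.2$ gives $x_1=0.4$. It then expects $|\eta_1|\le0.1$ and applies $u_1=-0.1$. However, $\eta_1=0.2$ is possible and gives $x_2=0.9$, after which the error can force $x_3\ge1.025$. Resetting the history to $\bar h(x)$ in (3) prevents this failure without storing anything.

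**Affine policies:** The successful controller in Theorem 3 belongs to the class that SLS parameterizes. On those instances it tolerates almost $L^L$ times as much model error as any nonlinear controller with $M$ modes.

**Limitations:** The sets $\mathcal S_t$ can be very complex, and no computational efficiency is claimed. The results concern constraints rather than cost. The instances in Theorem 3 depend on $M$, have enormous dimension and scale separation, and use a large $\sigma$. They establish the worst-case constant and need not reflect typical plants.

## VI. Conclusion

We quantified the controller memory needed to enforce polytopic constraints against $\ell_\infty$-bounded model errors with memory. For one block, forgetting is free when the memory of the error is unlimited, and has worst-case price exactly $L^L$ when it is limited to $L$ steps. For separate blocks with unlimited memory, the price with $M$ modes is $1+\Theta(1/M)$. The exact value of $\Gamma_2(\infty,1)\in[3/2,2]$ remains open, as does the price for finite $L\ge2$ when $\sigma=0$.

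## Appendix

### Proof of Proposition 1

The pair $(x_t,h_t)$ is known to a causal controller and determines all possible continuations. By backward induction, $\mathcal S_t$ is therefore the set of pairs from which the remaining constraints can be enforced. This gives the formula for $\mathcal D(\kappa)$.

Suppose $\mathcal S_{t+1}$ is a polyhedron closed under decreasing $h$. Then (3) holds if and only if there are $h'\ge f(h,y)$ and $\rho\ge\sigma+\kappa r(h,y)$ such that

$$
(\hat A_tx+\hat B_tu+\rho e,\ h')\in\mathcal S_{t+1}\quad\text{for all }e\in\{-1,1\}^n .
$$

The function $r$ and the entries of $f$ are convex and piecewise affine in $(x,h,u)$. Hence the admissible triples and $\mathcal S_t$ are projections of a polyhedron.

Closure under decreasing $h$ follows from monotonicity of $f$ and $r$. Finally, (3) places a ball of radius at least $\|h\|$ inside $\mathcal X$ or $\mathcal X_T$, so $\mathcal S_t$ is bounded. ∎

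### Proof of Theorems 1 and 2

The upper bounds follow from a rounded version of the chain argument in [10].

**Lemma 1.** Let $L=\infty$. Let $Q:\mathcal H\to\mathcal H$ be monotone, with $Q(h)\ge h$ and $|Q(h)|_1\le\kappa|h|_1$. Let $\ell:\mathcal H\to I$ be a labelling such that, for every compact $K\subset\mathcal H$ and every $i\in\ell(K)$, the set $\{Q(h):h\in K,\ \ell(h)=i\}$ has a greatest element. Then a controller with mode set $I$ is safe at level $1$ from all of $\mathcal D(\kappa)$.

*Proof.* Compute $\mathcal S_t$ at level $\kappa$ and start in mode $\ell(0)$. Among the $h$ with $(x_t,h)\in\mathcal S_t$ and $\ell(h)=i_t$, choose $\bar h$ with greatest $Q(\bar h)$. Apply an input admissible for $(x_t,\bar h)$, and set $i_{t+1}=\ell(\bar h\vee y_t)$.

We claim that there is always an $h$ with $(x_t,h)\in\mathcal S_t$, $\ell(h)=i_t$ and $h_t\le Q(h)$. At $t=0$, take $h=0$. If the claim holds at $t$, then $h_t\le Q(\bar h)$, so

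$$
h_{t+1}=h_t\vee y_t\le Q(\bar h)\vee y_t\le Q(\bar h\vee y_t).
$$

At level $1$ it follows that $\|\eta_t\|\le\sigma+|h_{t+1}|_1\le\sigma+\kappa|\bar h\vee y_t|_1$. By (3), $(x_{t+1},\bar h\vee y_t)\in\mathcal S_{t+1}$. This proves the claim, and with it safety. ∎

**One block:** Take $Q(h)=h$ and a single label. This gives the law of Theorem 1. The function $\bar h_t$ is the value of a parametric linear program. The least-norm admissible input solves a strictly convex parametric quadratic program in $(x,h)$. Both are continuous and piecewise affine [3], and so is their composition.

**Two blocks, upper bounds:** Write $h=(a,b)$. The choice $Q(h)=h$ and $\ell(h)=b$ gives the controller that stores the peak input. The choice $Q(h)=(a\vee b,a\vee b)$ with a single label gives the bound $2$.

For $M\ge3$, put $N=M-2$. For $h\ne0$, let $k$ be the integer with $2^{k-1}<|h|_1\le2^k$, and put $\omega(h)=2^k/N$. Define $Q(h)$ by rounding both entries up to multiples of $\omega(h)$, and let $Q(0)=0$. The grids are nested, so $Q$ is monotone.

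The number $|Q(h)|_1$ is a multiple of $\omega(h)$ and is smaller than $|h|_1+2\omega(h)$. Therefore

$$
|Q(h)|_1\le(1+4/N)|h|_1,\qquad |Q(h)|_1\le(N+1)\,\omega(h).
$$

Use the $M$ labels $\ell(h)=\lfloor(N+1)Q(h)_1/|Q(h)|_1\rfloor\in\{0,\dots,N+1\}$, with $\ell(0)=0$.

Suppose $g=Q(h)$ and $g'=Q(h')$ are incomparable, and name them so that $\omega':=\omega(h')\le\omega(h)$. Both lie on the $\omega'$ grid. If $g_1<g_1'$, then $g_1\le g'_1-\omega'$ and $g_2\ge g_2'+\omega'$. Hence

$$
\frac{g_1}{|g|_1}\le\frac{g_1'-\omega'}{|g'|_1}\le\frac{g'_1}{|g'|_1}-\frac1{N+1},
$$

and the labels differ. The case $g_2<g_2'$ is symmetric. Thus values of $Q$ with the same label are totally ordered. On a compact set, $Q$ takes only finitely many values of norm above any positive threshold, so greatest elements exist. Lemma 1 now gives the bound $1+4/N$.

**Two blocks, lower bound:** Fix $1\le\kappa<1+1/(2M)$. Choose $0<\epsilon\le1/4$ with

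$$
\kappa(1+4\epsilon)<1+\frac1{2M}-3\epsilon .
$$

Let $\epsilon_A=\epsilon$, $\epsilon_B=1$, $\sigma=0$ and $u_t=(q_t,\epsilon)\in\mathcal U=[0,1]\times\{\epsilon\}$. The fixed second input supplies the constant terms in

$$
x_1=x_0+\frac{q_0-1}{\epsilon}+\eta_0,\qquad x_2=\eta_1,\qquad x_3=\frac{1-q_2}{\epsilon}+\eta_2,\qquad x_4=\eta_3 .
$$

Take $\mathcal X=[-3,3+1/\epsilon]$ and $\mathcal X_T=\{x:|x|\le\kappa(1+4\epsilon)\}$.

From $x_0=\alpha/\epsilon$ with $\alpha\in[0,1]$, apply $q_0=q_2=1-\alpha$ and $q_1=q_3=0$. By induction at level $\kappa$, we have $y_t\le(\alpha+3\epsilon,\,1-\alpha+\epsilon)$ and $|\eta_t|\le\kappa(1+4\epsilon)\le3$. Hence $x_0\in\mathcal D(\kappa)$.

Suppose a controller with $M$ modes is safe at level $1$ from all these states, and take $\eta_0=\eta_1=\eta_2=0$. The constraint on $x_1$ forces $q_0\ge1-\alpha-3\epsilon$. Since $x_2=0$, the number $\alpha'=1-q_2$ takes at most $M$ values. Choose $\alpha\in[0,1]$ at distance at least $1/(2M)$ from all of them. Then (2) allows $|\eta_3|$ to reach

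$$
\max(\alpha,\alpha')+\max(1-\alpha,1-\alpha')-3\epsilon=1+|\alpha-\alpha'|-3\epsilon>\kappa(1+4\epsilon).
$$

This violates the terminal constraint. ∎

### Proof of Theorem 3, Part 1

Let $m_j(t)$ be the values computed by Algorithm 1 at time $t<T$. We prove by induction that

$$
(x_t,0)\in\mathcal S_t,\qquad m_j(t)\ge L^{-(j-1)}|y_{t-j}|_1\quad(1\le j\le L). \tag{4}
$$

This holds at $t=0$. Assume it at $t$. By convexity $(x_t,\bar h)\in\mathcal S_t$, so an admissible input exists. Since $|\bar h^j|_1=m_j(t)/L$,

$$
|y_{t-j}|_1\le L^j\,r(\bar h,y_t)\qquad(0\le j\le L).
$$

For $p=1$, this gives $r(h_t,y_t)\le L^Lr(\bar h,y_t)$. For $p=2$, the two maxima in $r(h_t,y_t)$ are attained either at one lag or at two distinct lags. In both cases $r(h_t,y_t)\le(L^L+L^{L-1})\,r(\bar h,y_t)$.

Every $\eta_t$ possible at level $1$ is therefore covered by (3), and

$$
\big(x_{t+1},(y_t,\bar h^1,\dots,\bar h^{L-1})\big)\in\mathcal S_{t+1}.
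$$

If $t+1=T$, this is the terminal constraint. Otherwise, set all but one slot of this history to zero. This gives $m_1(t+1)\ge|y_t|_1$ and $m_{j+1}(t+1)\ge m_j(t)/L$, which proves (4) at $t+1$. ∎

### Proof of Theorem 3, Part 2

The plant below makes the controller divide a budget among $L$ allowances, one for each recent pulse in the state. An allowance must still cover its pulse $L$ steps later. The disturbance hides which allowance is being depleted.

We use Ramsey's theorem [11]: for all positive integers $a,b,K$ there is $N$ such that, for every $K$-colouring of the $a$-subsets of $\{1,\dots,N\}$, some $b$-set has all its $a$-subsets of one colour. Using it to make a procedure with finitely many outputs insensitive to magnitudes follows Yao [12].

**Constants:** Since $\kappa<L^L$, we can choose $\delta$, with $1/\delta\ge6$ an integer, such that

$$
\kappa\big[(1+3\delta)^L(1+\delta)\theta+2\delta\big]<1,\qquad \theta:=\Big(\frac{1+(L+1)\delta}{L}\Big)^L. \tag{5}
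$$

Choose $T>L$ so large that

$$
\big(\theta^T\delta^{-L^2}\big)^{1/(T-L)}\le(1+\delta)\theta. \tag{6}
$$

Let $\mathcal A=\{\delta,2\delta,\dots,1+\delta\}$. Let $\mathrm{rd}(s)$ be the least element of $\mathcal A$ that is at least $s$, or $1+\delta$ if there is none. Let $\mathcal P$ be the set of products of at most $L$ factors of the form $(1+3\delta)\alpha$ with $\alpha\in\mathcal A$. It contains $1$ and $1+3\delta$, and its elements are at most $2^L$.

Take $N$ from Ramsey's theorem with

$$
a=L+2,\qquad b=(L+1)(T+L+1),\qquad K=(M|\mathcal A|^L)^{TM|\mathcal P|^L}.
$$

Then define

$$
G=\frac{L2^{L+1}}\delta,\qquad \mathcal V=\{\mu G^{-k}:\mu\in\mathcal P,\ 1\le k\le N\},\qquad \nu=\min\mathcal V,\qquad\tau=\delta\nu,
$$

$$
C=3\kappa+1,\qquad \gamma=\frac C\delta,\qquad\sigma=\frac{4L\gamma}\nu,\qquad\bar\sigma=\sigma+C,\qquad\epsilon_A=\epsilon=\frac{\tau}{4\sigma\bar\sigma}.
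$$

For $c\in\mathcal V^L$, write $\phi_c(q)=\sum_jq_j/c_j$. These choices give $\sigma\ge\sigma\nu\ge4L\gamma\ge4LC$ and

$$
0\le\gamma\phi_c(q)\le\sigma-C\quad\text{for all }q\in[0,3]^L. \tag{7}
$$

**The plant:** The input is $(q,1)\in\mathcal U=[0,3]^L\times\{1\}$, where the fixed entry supplies constant terms. The state has scalar coordinates $v,z,\zeta$, and two coordinates $\beta_c,e_c$ for each $c\in\mathcal V^L$. We call $d=\epsilon z$ the *pulse*. Each line below has its own coordinate of $\eta$:

$$
\begin{aligned}
v^+&=\bar\sigma+\eta, &&1\le v\le2\bar\sigma,\\
z^+&=v/(\epsilon\sigma)+\eta, &&0\le \epsilon z\le3,\\
\beta_c^+&=\gamma\phi_c(d,q_1,\dots,q_{L-1})+\bar\sigma+\eta,\qquad &&0\le\beta_c\le3\bar\sigma,\\
e_c^+&=\gamma\phi_c(q)-\beta_c+\eta, &&-4\bar\sigma\le e_c\le\bar\sigma,\\
\zeta^+&=-\kappa\big(d+\textstyle\sum_jq_j\big)+\eta, &&-4\bar\sigma\le\zeta\le\sigma+\kappa\tau .
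\end{aligned}
$$

The right column defines $\mathcal X=\mathcal X_T$. On this set, $d\le\epsilon\|x\|\le\max(d,\tau)$.

**An affine controller is safe at level $\kappa$:** Take $q_j(t)=d_{t-j}$, with $d_s=0$ for $s<0$. Suppose $x_0,\dots,x_t\in\mathcal X$. Then the input lies in $\mathcal U$, and

$$
\|\eta_t\|\le\sigma+\kappa\max(d_t,\dots,d_{t-L},\tau)\le\bar\sigma-1 .
$$

The first inequality gives $\zeta^+\le\sigma+\kappa\tau$.

We also have $\beta_c(t)\ge\gamma\phi_c(q(t))$. For $t=0$ this holds because $q(0)=0$. For $t>0$ it follows from the update of $\beta_c$, since $q(t)=(d_{t-1},q_1(t-1),\dots,q_{L-1}(t-1))$. Hence $e_c^+\le\bar\sigma$.

Next, $\epsilon z^+$ lies in $[1/\sigma-\epsilon\bar\sigma,\ 2\bar\sigma/\sigma+\epsilon\bar\sigma]\subset[0,3]$. The remaining bounds follow from $\|\eta_t\|\le\bar\sigma-1$, (7) and $3\kappa(L+1)\le\sigma$. Thus $x_{t+1}\in\mathcal X$, and $\mathcal D(\kappa)=\mathcal X$.

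**Consequences of safety at level $1$:** Suppose a controller with $M$ modes is safe at level $1$ from all of $\mathcal X$. For $d',d\in\{G^{-1},\dots,G^{-N}\}$ and $c\in\mathcal V^L$, let $[d',d,c]\in\mathcal X$ denote the state with

$$
v=\sigma d',\qquad z=d/\epsilon,\qquad\beta_c=\gamma,\qquad\beta_{\tilde c}=\sigma\ \ (\tilde c\ne c),
$$

and all other coordinates zero. Suppose a closed-loop trajectory is at this state at a time $t<T$, and the controller applies $q$. Three facts follow.

**(a)** $\phi_c(q)\le1+\delta$. Otherwise $\eta=\sigma$ would give $e_c^+>\bar\sigma$.

**(b)** If $t\ge L$, then $d_{t-L}\le\kappa(d+\sum_jq_j+\tau)$. Otherwise $\eta=\sigma+d_{t-L}$, which (2) allows, would violate the upper bound on $\zeta^+$.

**(c)** Every state $[d'',d',\hat c]$ with $\phi_{\hat c}(d,q_1,\dots,q_{L-1})\le1-\delta$ is a possible successor.

To verify (c), we list the required coordinates of $\eta$. In the second and third items, $\phi$ is evaluated at $(d,q_1,\dots,q_{L-1})$.

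- For $v$ it is $\sigma d''-\sigma-C\in[-\sigma,0]$, and for $z$ it is $0$.
- For $\beta_{\hat c}$ it is $\gamma(1-\phi_{\hat c})-\sigma-C\in[-\sigma,0]$, since $\gamma\delta=C$.
- For every other $\beta_{\tilde c}$ it is $-\gamma\phi_{\tilde c}-C\in[-\sigma,0]$, by (7).
- For every $e_{\tilde c}$ it is $\beta_{\tilde c}-\gamma\phi_{\tilde c}(q)\in[-\sigma,\sigma]$.
- For $\zeta$ it is $\kappa(d+\sum_jq_j)\in[0,\sigma]$.

Thus $\|\eta\|\le\sigma$, as required.

**Removing the dependence on magnitudes:** For integers $N\ge k_{-1}>k_0>\dots>k_L\ge1$ and $\mu\in\mathcal P^L$, put

$$
x(k,\mu)=[G^{-k_{-1}},G^{-k_0},c],\qquad c_j=\mu_jG^{-k_j}.
$$

Colour the set $\{k_{-1},\dots,k_L\}$ by a table. For every time $t<T$, mode $i$ and vector $\mu$, the table records the rounded shares $(\mathrm{rd}(q_j/c_j))_{j=1}^L$ and the next mode produced by $\pi_t(x(k,\mu),i)$. There are at most $K$ tables. Hence there is a set $H$ of $(L+1)(T+L+1)$ exponents on which the table is always the same.

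Start from $i_0=1$ and $\mu(0)=(1,\dots,1)$. Let $(\alpha(t),i_{t+1})$ be the entry of this table at $(t,i_t,\mu(t))$, and set

$$
\mu_1(t+1)=1+3\delta,\qquad\mu_{j+1}(t+1)=(1+3\delta)\,\alpha_j(t)\,\mu_j(t)\quad(1\le j<L). \tag{8}
$$

Each $\mu_j(t)$ is a product of at most $j$ of the permitted factors, so it lies in $\mathcal P$.

**Trajectories with identical rounded shares:** Divide $H$ into consecutive groups of $L+1$ numbers, indexed in increasing order by $s=-L,\dots,T$. Write group $s$ as $k(s,0)>\dots>k(s,L)$. Fix any *target* $s^*\in\{0,\dots,T-1-L\}$. For $0\le t<T$ and $-1\le j\le L$, define

$$
k_j(t)=\begin{cases}k(t-j,0)&\text{if }j\le0\text{ or }t-j=s^*,\\ k(t-j,j)&\text{otherwise.}\end{cases}
$$

These exponents decrease strictly in $j$. We claim that $x_t=x(k(t),\mu(t))$, for $0\le t<T$, is a closed-loop trajectory with modes $i_t$.

The initial state lies in $\mathcal X$. Suppose the claim holds up to time $t<T-1$. By (a) and the table,

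$$
q_j\le\alpha_j(t)\,\mu_j(t)\,G^{-k_j(t)}\qquad(1\le j\le L). \tag{9}
$$

Write $q_0=d_t$ and $\hat c_j=\mu_j(t+1)G^{-k_j(t+1)}$. By (8) and (9),

$$
\frac{q_j}{\hat c_{j+1}}\le\frac{G^{\,k_{j+1}(t+1)-k_j(t)}}{1+3\delta}\qquad(0\le j<L).
$$

The exponent is zero if $t-j=s^*$, and at most $-1$ otherwise. Since $\delta\le1/6$,

$$
\phi_{\hat c}(d_t,q_1,\dots,q_{L-1})\le\frac1{1+3\delta}+\frac LG\le(1-2\delta)+\delta .
$$

Also $k_0(t+1)=k_{-1}(t)$. Fact (c) extends the trajectory by one step, which proves the claim. Consequently (a) and (9) hold at every $t<T$.

**Choosing the target:** The shares $\alpha_j(t)$ were defined without reference to $s^*$. By (a), $\sum_j\alpha_j(t)\le1+(L+1)\delta$. The inequality of arithmetic and geometric means gives $\prod_j\alpha_j(t)\le\theta$ for every $t<T$.

For $0\le s\le T-1-L$, let

$$
P_s=\prod_{j=1}^L\alpha_j(s+j).
$$

These $T-L$ products use all but $L^2$ of the $TL$ shares, each once, and every share is at least $\delta$. Thus $\prod_sP_s\le\theta^T\delta^{-L^2}$. By (6), we may choose the target so that $P_{s^*}\le(1+\delta)\theta$.

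Follow the corresponding trajectory to time $t=s^*+L$, and put $d^*=d_{s^*}=G^{-k(s^*,0)}$. By (8) and (9),

$$
q_L\le(1+3\delta)^LP_{s^*}\,d^* .
$$

Each of $d_t,q_1,\dots,q_{L-1}$ is at most $2^{L+1}d^*/G$, because its exponent belongs to a later group. Their sum is therefore at most $\delta d^*$. Also $\tau\le\delta d^*$. Fact (b) now gives

$$
d^*\le\kappa\big[(1+3\delta)^L(1+\delta)\theta+2\delta\big]\,d^*,
$$

which contradicts (5). This proves Part 2.

Since $\epsilon_B=0$, the instance belongs to both classes $p=1$ and $p=2$, which gives both lower bounds for $L\ge2$. For $L=1$ they hold by definition. ∎
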